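# The Closed-Loop Value of LLM Proxy Outcomes in Adaptive Experimental Design: Advance Information Is Worth Θ(1/T)

Claude

*Autonomous unpublished manuscript*

## Abstract

A batched experiment can use proxy outcomes from a large language model (LLM) both to estimate arm means and to preview each batch before allocating it. Shi and Li (2026) compare these uses through planning returns, which hold one allocation fixed until the end. Midway through $T$ batches, they bound the value of one preview by $O(T^{-1/2})$. We prove a two-sided comparison for fully adaptive policies. Under their Gaussian priors, all previews together are worth $O(\sqrt{\log K}/T)$ for $K$ arms. The rate $1/T$ is attained on a fixed instance for every $K\ge3$, and for fixed $K$ it is the exact worst-case rate over all priors. We also determine the flat-prior regret of their algorithms and show that it is first-order optimal among designs with a uniform first batch.

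## 1 Introduction

An adaptive experiment moves its budget toward the treatments whose ranking is still in doubt. With few opportunities to reallocate, the design problem can be approximated by a Gaussian sequential experiment and treated by residual horizon optimization (RHO; Che and Namkoong, 2023). Shi and Li (2026) add LLM-generated proxy outcomes to this framework. Their algorithm RHOPE sees the proxies of a batch before allocating it, whereas RHOPE-Delayed sees them afterward. Their main comparison (their Theorem 3) states that the planning returns increase from RHO to RHOPE-Delayed to RHOPE. It leaves two questions open.

The first question concerns advance information. A planning return ignores later reallocations, so it does not measure the value of previewing every batch. Their flat-prior bound for the single preview at batch $t$ has order $\sqrt{T\log K}/t$ (their Proposition 3). These bounds sum to a quantity that diverges with $T$, and no positive lower bound is given.

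The second question concerns estimation. With proxy–outcome correlation $\varrho$, their Proposition 2 shows that proxies reduce an *upper bound* on regret by the fraction $\varrho^2(1-1/K)$. That bound is the regret of uniform allocation, so it does not determine the gain of the adaptive algorithms.

We answer both questions for equal batches, the case used in their rate calculation and in all their experiments. Our main tool is *batch deletion*. A policy without previews imitates a policy with previews from one batch behind, and catches up by inventing the data of one random batch.

**Contributions.** We make three contributions. *First,* we extend the comparison to closed-loop values and prove a reverse inequality (Theorem 1). With equal prior means, previews account for at most a $1/T$ fraction of the value of the experiment, for any number of arms. The theorem contains the comparison of Shi and Li and more than halves their bound on its second gap. *Second,* we show that the rate $1/T$ is attained in their model (Theorem 2) and is the exact worst-case rate over arbitrary priors (Theorem 3). *Third,* we compute the flat-prior regret of the three algorithms, with matching lower bounds (Theorem 4). The fraction of regret that proxies remove tends to $\varrho^2/2$ as $T$ grows.

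## 2 Related Work

**Adaptive experimental design and bandits.** We use the model of Che and Namkoong (2023) as extended by Shi and Li (2026). The ordering of optimal values is a garbling argument in the sense of Blackwell (1953); our contribution is the size of the gaps. The value of information need not be concave in the budget (Frazier and Powell, 2010), so a bound on the value of one batch is not automatic. Running a policy behind real time is a standard device for delayed feedback (Joulani et al., 2013).

**Best-arm identification.** Komiyama et al. (2024) show that large-budget Bayes simple regret is governed by near ties between two arms, and Kato (2025) obtains exact constants for two-stage designs. Theorem 4 uses this two-arm reduction, and we do not claim its proxy-free optimal constant as new. Its new content is the effect of proxies and the optimality of the three RHO algorithms. That optimal sampling of two Gaussian arms can ignore their posterior means is classical (Frazier et al., 2008). Ma et al. (2026) study proxies in the fixed-confidence setting.

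**Information in additional observations.** Le Cam (1974) and Mammen (1986) study how much additional i.i.d. observations add to an experiment. Mammen obtains the order $1/n$ for one observation added to $n$, under dimensionality conditions. Axelrod et al. (2020, 2022) study this problem as sample amplification. In Lemma 3 we borrow their idea of hiding a plug-in sample at a random position. Adaptive data cannot be shuffled, so we insert the sample online and use martingale orthogonality in place of exchangeability.

## 3 Problem Setup

There are $K\ge2$ arms and $T$ batches, each with budget $b=1/T$. The known moments are $s_a,\tilde s_a>0$ and $\varrho_a\in(-1,1)$. Put $\lambda_a=\varrho_as_a/\tilde s_a$ and $s_{a,\mathrm{res}}^2=s_a^2(1-\varrho_a^2)$. The unknown parameter is $\theta=(\theta^{(1)},\theta^{(2)})\in\mathbb R^{2K}$, and arm $a$ has mean $h_a=\theta_a^{(1)}+\lambda_a\theta_a^{(2)}$.

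In batch $t=0,\dots,T-1$, the researcher chooses a probability vector $\pi_t$ over the arms. Given $\theta$ and the past, the proxy and residual signals have independent noise and satisfy
$$
J_{t,a}\sim\mathcal N\big(\theta_a^{(2)},\tilde s_a^2/b\big),\qquad
G_{t,a}\sim\mathcal N\big(\pi_{t,a}\theta_a^{(1)},\pi_{t,a}s_{a,\mathrm{res}}^2/b\big).
$$
We compare three classes of randomized adaptive policies.

- An **advance** policy ($\mathrm A$), such as RHOPE, observes $J_t$ before choosing $\pi_t$.
- A **delayed** policy ($\mathrm D$), such as RHOPE-Delayed, observes $J_t$ after choosing $\pi_t$.
- A **proxy-free** policy ($0$), such as RHO, observes only $G^Y_{t,a}\sim\mathcal N(\pi_{t,a}h_a,\pi_{t,a}s_a^2/b)$, independently across arms.

A policy ends by recommending an arm $\hat a$. Under a prior $\nu$, its value is $\mathbb E h_{\hat a}$ and its Bayes simple regret is $\mathfrak R(\pi,\nu)=\mathbb E[\max_ah_a-h_{\hat a}]$. We write $\mathfrak R^{\mathrm A},\mathfrak R^{\mathrm D},\mathfrak R^0$ for the infima over the three classes.

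A *Gaussian prior* makes the $2K$ coordinates of $\theta$ independent and normal. Fix such a posterior $x$ before $J_t$, with $n=T-t$ batches remaining, and renumber these batches $v=0,\dots,n-1$. Let $\sigma_a^{(1)},\sigma_a^{(2)}$ be the standard deviations of $\theta_a^{(1)},\theta_a^{(2)}$ under $x$, and let $\mu_a,\sigma_a$ be the mean and standard deviation of $h_a$. Define
$$
q_a^{(1)}(N)=\big[(\sigma_a^{(1)})^{-2}+N/s_{a,\mathrm{res}}^2\big]^{-1},\qquad
q_a^{(2)}(N)=\big[(\sigma_a^{(2)})^{-2}+N/\tilde s_a^2\big]^{-1},
$$
$$
g_a(N,y)^2=q_a^{(1)}(N)-q_a^{(1)}(N+y),\qquad
d_{v,a}^2=\lambda_a^2\big[q_a^{(2)}(vb)-q_a^{(2)}(vb+b)\big].
$$
Let $N_{v,a}=b\sum_{w<v}\pi_{w,a}$. By Gaussian updating (Shi and Li, 2026, Lemma 1), the signals $J_v$ and $G_v$ move the posterior mean of $h_a$ by
$$
X_{v,a}=d_{v,a}Z^J_{v,a},\qquad Y_{v,a}=g_a(N_{v,a},b\pi_{v,a})Z^G_{v,a},\tag{1}
$$
where the *innovations* $Z$ are independent standard normals. The two posteriors factorize, so (1) holds however the two signal sequences are interleaved. Since each $q_a^{(i)}$ is convex, $d_{v,a}$ is nonincreasing in $v$ and $g_a(N,y)$ is nonincreasing in $N$.

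Let $V^{\mathrm A}(x),V^{\mathrm D}(x),V^0(x)$ be the optimal closed-loop values from $x$. The *planning returns* $\widetilde V^{\mathrm A}(x),\widetilde V^{\mathrm D}(x),\widetilde V^0(x)$ are the optimal values when the first allocation must be repeated in all $n$ batches. RHOPE, RHOPE-Delayed and RHO solve the corresponding planning problem anew in each batch and recommend the arm with the largest terminal posterior mean.

We write
$$
\omega(\sigma)=\mathbb E\max_a\sigma_aZ_a\le\sqrt{2\log K}\,\max_a\sigma_a,\qquad c_K=\omega(1,\dots,1).
$$
The arms are *exchangeable* if the moments and the Gaussian prior do not depend on $a$. In that case we drop the arm index and let $\tau^2$ be the prior variance of $h_a$.

## 4 Simulating Advance Information by Batch Deletion

### 4.1 Running One Batch Behind

**Lemma 1 (Lag).** *For $m\ge1$, a delayed policy can run any $k$-batch advance policy in batches $m,\dots,m+k-1$, without using $G_0,\dots,G_{m-1}$.*

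Indeed, the proxy signals are i.i.d. given $\theta$, so it suffices to supply $J_{m-1},\dots,J_{m+k-2}$ as the previews. It remains to bound the cost of shortening an advance policy.

### 4.2 Deletion under a Gaussian Prior

**Lemma 2 (Exact cost of deletion).** *Fix a Gaussian state $x$ and an $n$-batch advance policy $\pi$ with value $U$ and recommendation $\hat a$.*

1. *For each $r\in\{0,\dots,n-1\}$, some $(n-1)$-batch advance policy has value $U-\mathbb E^\pi[X_{r,\hat a}+Y_{r,\hat a}]$.*
2. *Some $n$-batch delayed policy has value $U-\mathbb E^\pi X_{0,\hat a}$. If $\pi$ repeats its first allocation in every batch, so does this policy.*

The proof is in Appendix A.1. The costs in part 1 sum over $r$ to $\mathbb E^\pi[h_{\hat a}-\mu_{\hat a}]$, which is why a random batch is cheap to delete.

### 4.3 Deletion without a Prior

A *reserve* is an additional residual signal from one uniformly allocated batch. Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ define the Hellinger distance, which dominates total variation. Throughout, $C$ denotes a universal constant and $C_K$ a constant depending only on $K$. Both may change between appearances.

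**Lemma 3 (Prior-free deletion).** *Let $n\ge CK^2\log K$. Let $\pi$ be an $n$-batch advance policy, possibly using side data collected before its first batch. There is an $(n-1)$-batch advance policy, using the same side data and one fresh reserve, whose recommendation is within Hellinger distance $C\sqrt{K\log K}/n$ of that of $\pi$ for every $\theta$.*

The proof is in Appendix A.2. In the deleted batch, the reserve serves the rarely sampled arms and plug-in draws serve the others.

## 5 Theoretical Analysis

### 5.1 Closed-Loop Comparison

**Theorem 1 (Two-sided value comparison).** *For every Gaussian state $x$ with $n$ remaining batches,*
$$
V^0(x)\le V^{\mathrm D}(x)\le V^{\mathrm A}(x)\le V^{\mathrm D}(x)+\min\Big\{\omega(d_0),\ \frac{\omega(\sigma)}{n}\Big\}.\tag{2}
$$
*If all arms have the same mean $\bar\mu$ under $x$, then*
$$
V^{\mathrm D}(x)-\bar\mu\ \ge\ \Big(1-\frac1n\Big)\big(V^{\mathrm A}(x)-\bar\mu\big).\tag{3}
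$$
*At every Gaussian state, the planning returns satisfy*
$$
\widetilde V^0(x)\le\widetilde V^{\mathrm D}(x)\le\widetilde V^{\mathrm A}(x)\le\widetilde V^{\mathrm D}(x)+\omega(d_0).\tag{4}
$$

The proof is in Appendix A.3. The first two inequalities of (4) are Theorem 3 of Shi and Li (2026). Their Proposition 3 bounds $\widetilde V^{\mathrm A}-\widetilde V^{\mathrm D}$ by $2\sqrt{2\log(2K)}\max_ad_{0,a}$. By (2), less than half of this bound for one preview already covers all remaining previews under full adaptivity. For a fixed prior and $t\le T/2$, the second term in the minimum improves the order from $T^{-1/2}$ to $T^{-1}$.

### 5.2 The Sharp Rate of the Advance-Information Benefit

**Theorem 2 (Sharpness on a fixed instance).**

1. *If $K=2$, then $V^{\mathrm A}(x)=V^{\mathrm D}(x)$ at every Gaussian state.*
2. *Take $K\ge3$ exchangeable arms, with any moments such that $\varrho\ne0$ and any $\sigma^{(2)}>0$. For every sufficiently small $\sigma^{(1)}>0$, there are $c>0$ and $T_0$ such that*
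$$
\frac cT\le\mathfrak R^{\mathrm D}-\mathfrak R^{\mathrm A}\le\frac{c_K\tau}{T}\qquad\text{for all }T\ge T_0.
$$
*The lower bound also holds if both classes must allocate the first batch uniformly.*

The proof is in Appendix A.4. The bound $\omega(\sigma)/n$ requires independent Gaussian beliefs and grows with the prior variance. The next theorem removes both limitations.

**Theorem 3 (Arbitrary priors).**

1. *Let $T\ge CK^2\log K$. For every advance policy, there is a delayed policy with a uniform first batch whose recommendation is within total variation distance $C\sqrt{K\log K}/T$ of the original, simultaneously for all $\theta$.*
2. *For all $K\ge2$, $T\ge1$ and all moments,*
$$
\frac{\min_as_{a,\mathrm{res}}}{30\,T}\le\sup_\nu\big\{\mathfrak R^{\mathrm D}(\nu)-\mathfrak R^{\mathrm A}(\nu)\big\}\le\frac{C_K\max_as_a}{T},
$$
*where the supremum is over all probability measures on $\mathbb R^{2K}$.*

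The proof is in Appendix A.5. Part 1 applies to RHOPE itself. Part 2 covers correlated, heavy-tailed and arbitrarily diffuse priors.

### 5.3 The Exact Estimation Benefit

We now take the setting of Proposition 2 of Shi and Li (2026). The arms are exchangeable, the first batch is uniform, and each planning problem is solved exactly. A *flat prior* is the limit $\sigma^{(1)},\sigma^{(2)}\to\infty$, with $K$, $T\ge2$ and the moments fixed. Put
$$
\kappa=\frac1{KT}+\frac12\Big(1-\frac1T\Big).
$$

**Theorem 4 (Flat-prior regret and optimality).** *Under a flat prior,*
$$
\tau\,\mathfrak R(\mathrm{RHO},\nu)\to\frac{c_Ks^2}{2\kappa},\qquad
\tau\,\mathfrak R(\pi,\nu)\to\frac{c_Ks^2}{2\kappa}\big[1-\varrho^2(1-\kappa)\big],
$$
*where $\pi$ is either RHOPE or RHOPE-Delayed. The same limits hold for the infimum of the regret over the corresponding policy class with a uniform first batch.*

The proof is in Appendix A.6. The guarantees of Shi and Li have these limits with $1/K$ in place of $\kappa$. For $K=T=10$, as in their synthetic design, $\kappa=0.46$. In the flat-prior limit their guarantee then exceeds the regret of RHO by a factor of $4.6$. Proxies remove the fraction $0.9\varrho^2$ of that guarantee, but only the fraction $0.54\varrho^2$ of the regret.

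## 6 Conclusion

Under full adaptivity, advance information is worth $\Theta(1/T)$ in the worst case, while proxy-based estimation removes a fixed fraction of the flat-prior regret. Our results concern the Gaussian sequential experiment with known moments and equal batches. Outside the flat-prior limit, they compare policy classes and do not order the realized regrets of the three algorithms. The best dependence on $K$ in Theorem 3 remains open.

### Reproducibility statement

The paper contains no experiments. Lemma 1 is proved in Section 4.1 and all other results in Appendix A.

## References

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 265–272.

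Che, E., and Namkoong, H. (2023). Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582.

Frazier, P. I., and Powell, W. B. (2010). Paradoxes in learning and the marginal value of information. *Decision Analysis*, 7, 378–403.

Frazier, P. I., Powell, W. B., and Dayanik, S. (2008). A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*, 47, 2410–2439.

Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.

Kato, M. (2025). Minimax and Bayes optimal best-arm identification. arXiv:2506.24007.

Komiyama, J., Ariu, K., Kato, M., and Qin, C. (2024). Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*. arXiv:2111.09885.

Le Cam, L. (1974). On the information contained in additional observations. *Annals of Statistics*, 2, 630–649.

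Ma, T., Qin, H., Zhu, R., and Zuo, J. (2026). Best-arm identification with generative proxy. arXiv:2607.06879.

Mammen, E. (1986). The statistical information contained in additional observations. *Annals of Statistics*, 14, 665–678.

Shi, B., and Li, B. (2026). RHOPE: LLM-augmented adaptive experimental design with complex contextual information. arXiv:2611.33767.

## A Proofs

### A.1 Proof of Lemma 2

Regard $\pi$ as a function of its random seed and the innovations in (1). The new policy runs a virtual copy of $\pi$ and returns its recommendation. Each virtual signal is either *invented*, by drawing fresh standard normal innovations, or *matched* to a real signal. Unmatched real signals are discarded.

*Step 1: matching.* Suppose that in each coordinate of a matched step, the real increment has conditional standard deviation $\alpha$ and the virtual increment has conditional standard deviation $\tilde\alpha\le\alpha$. Suppose also that the virtual past determines both. Put $c=\tilde\alpha/\alpha$, with $c=1$ if $\alpha=0$. From the real innovation $Z$ and a fresh standard normal $Z'$, form
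$$
\tilde Z=cZ+\sqrt{1-c^2}\,Z',\qquad Z^\perp=\sqrt{1-c^2}\,Z-cZ',
$$
and give $\tilde Z$ to the virtual policy.

Conditionally on the past, $(\tilde Z,Z^\perp)$ is a standard normal pair. Hence all virtual innovations and all variables $Z^\perp$ are independent standard normals. The virtual run therefore has the law of a run of $\pi$ and is independent of the variables $Z^\perp$. Moreover,
$$
\alpha Z=\tilde\alpha\tilde Z+\alpha\sqrt{1-c^2}\,Z^\perp .
$$
Given the whole virtual run, the real terminal posterior mean thus has expectation $\mu$ plus the sum of the matched virtual increments. The new value is $U$ minus the expected invented increments at coordinate $\hat a$.

*Step 2: part 1.* Match virtual batch $v<r$ to real batch $v$. Invent both signals of batch $r$, and match virtual batch $v>r$ to real batch $v-1$. The condition $\tilde\alpha\le\alpha$ holds for proxies because $d_v\le d_{v-1}$. It holds for residuals because each arm's real cumulative allocation is at most its virtual one.

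*Step 3: part 2.* Invent $J_0$, match the virtual $J_v$ to the real $J_{v-1}$ for $v\ge1$, and match each virtual $G_v$ to the real $G_v$. Again $\tilde\alpha\le\alpha$. The new policy is delayed and executes exactly the virtual allocations. ∎

### A.2 Proof of Lemma 3

Fix $\theta$. Let $P$ be the law of the transcript of $\pi$, including its seed and side data. Let $\mathcal F_v$ be the information available when $\pi_v$ is chosen. With $y_{v,a}=b\pi_{v,a}$, the conditional law of $bG_{v,a}$ is $\mathcal N(y_{v,a}\theta_a^{(1)},y_{v,a}s^2_{a,\mathrm{res}})$.

*Step 1: good batches.* Put $\beta=b/K$, $k=\lfloor n/(4K)\rfloor$ and $N_*=k\beta$, so that $N_*\ge nb/(8K^2)\ge b$. Call arm $a$ *young* at batch $v$ if $N_{v,a}<N_*$, and *old* otherwise. Call batch $v$ *good* if $n/4\le v+1\le n-1$ and $y_{v,a}\le\beta$ for every young arm. This event is $\mathcal F_v$-measurable.

While young, an arm can receive more than $\beta$ at most $k$ times. Every transcript therefore has at least $\lfloor3n/4\rfloor-Kk\ge j$ good batches, where $j=\lceil n/4\rceil$.

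*Step 2: the new policy.* Define the estimates
$$
\hat\theta^{(1)}_{v,a}=\frac{b\sum_{w<v}G_{w,a}}{N_{v,a}},\qquad
\hat\theta^{(2)}_{v,a}=\frac{\sum_{w\le v}J_{w,a}}{v+1}.
$$
Draw $i$ uniformly from $\{1,\dots,j\}$ and follow $\pi$ until its $i$th good batch $v$. Generate $(G_v,J_{v+1})$ without running a batch, as follows.

- For $J_{v+1}$ and the old coordinates of $G_v$, sample from the model with $\theta$ replaced by $\hat\theta_v$.
- For a young arm, let $W_a\sim\mathcal N(\beta\theta_a^{(1)},\beta s_{a,\mathrm{res}}^2)$ be $b$ times its reserve signal. With $y=y_{v,a}\le\beta$ and a fresh standard normal $Z$, set
$$
bG_{v,a}=(y/\beta)W_a+s_{a,\mathrm{res}}\sqrt{y(1-y/\beta)}\,Z.
$$
This variable has exactly the required conditional law.

Then continue with real signals, executing $\pi_w$ in real batch $w-1$ for $w>v$. This defines an $(n-1)$-batch advance policy that does not depend on $\theta$. Let $Q$ be the law of its virtual transcript.

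*Step 3: the likelihood ratio.* Write $e^{(1)}_{v,a}=(\hat\theta^{(1)}_{v,a}-\theta_a^{(1)})/s_{a,\mathrm{res}}$ and $e^{(2)}_{v,a}=(\hat\theta^{(2)}_{v,a}-\theta_a^{(2)})/\tilde s_a$. For a good batch, let $L_v$ be the conditional density of the generated $(G_v,J_{v+1})$ relative to its true conditional law. Then $L_v$ is $\mathcal F_{v+1}$-measurable, and
$$
\mathbb E_P[L_v\mid\mathcal F_v]=1,\qquad \mathbb E_P[L_v^2\mid\mathcal F_v]=\exp(D_v),
$$
where
$$
D_v=\sum_{a\text{ old}}y_{v,a}\big(e^{(1)}_{v,a}\big)^2+b\sum_a\big(e^{(2)}_{v,a}\big)^2 .
$$
Let $\mathcal G$ be the set of the first $j$ good batches. Then $dQ/dP-1=j^{-1}\sum_{v\in\mathcal G}(L_v-1)$ is a sum of martingale differences. Using $e^D-1\le De^D$ and Cauchy–Schwarz, with norms taken under $P$,
$$
H(P,Q)^2\le\mathbb E_P\Big(\frac{dQ}{dP}-1\Big)^2
\le\frac1{j^2}\Big\|\exp\big(\max_{v\in\mathcal G}D_v\big)\Big\|_2\,\Big\|\sum_{v\in\mathcal G}D_v\Big\|_2.\tag{5}
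$$

*Step 4: estimation errors.* For $A>0$, let $\Xi_a^{(1)}(A)=A\max\{(e^{(1)}_{v,a})^2:N_{v,a}\ge A\}$, with an empty maximum equal to zero. Define $\Xi_a^{(2)}(A)$ likewise, with $(v+1)b$ in place of $N_{v,a}$.

For each real $\xi$, the process $\exp(\xi N_{v,a}e^{(1)}_{v,a}-\xi^2N_{v,a}/2)$ is a nonnegative martingale starting at one. The maximal inequality with $\xi=\pm\sqrt{z/A}$ gives
$$
P\big(\Xi_a^{(1)}(A)>z\big)\le2e^{-z/2}.\tag{6}
$$
The same bound holds for $\Xi_a^{(2)}(A)$.

Let $\Xi$ be the maximum of the $2K$ variables $\Xi_a^{(1)}(N_*)$ and $\Xi_a^{(2)}(nb/4)$. On good batches,
$$
D_v\le(b/N_*+4K/n)\,\Xi\le10K^2\,\Xi/n.
$$
Since $P(\Xi>z)\le4Ke^{-z/2}$, the first norm in (5) is at most $2$ when $n\ge CK^2\log K$.

The batches with $N_{v,a}\in[2^lN_*,2^{l+1}N_*)$ allocate in total at most $2^lN_*+b\le2^{l+1}N_*$ to arm $a$. Also $N_{v,a}\le nb\le8K^2N_*$. Hence
$$
\sum_{v\in\mathcal G}D_v\le\sum_a\Big[4\,\Xi_a^{(2)}(nb/4)+2\sum_{0\le l\le\log_2(8K^2)}\Xi_a^{(1)}(2^lN_*)\Big].
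$$
By (6), the second norm in (5) is at most $CK\log K$. Thus $H(P,Q)^2\le CK\log K/n^2$. Passing from the transcript to the recommendation cannot increase $H$. ∎

### A.3 Proof of Theorem 1

*Step 1: the orderings.* Every delayed policy is an advance policy. After each batch, a delayed policy can use fresh standard normals $Z_{v,a}$ to form
$$
G_{v,a}+\pi_{v,a}\lambda_aJ_{v,a}+\lambda_a\tilde s_a\sqrt{\pi_{v,a}(1-\pi_{v,a})/b}\;Z_{v,a}.
$$
Since $\pi_v$ is chosen before $J_v$, this vector has the conditional law of $G^Y_v$. A delayed policy can therefore reproduce any proxy-free policy, with the same allocations. This proves the first two inequalities in both (2) and (4). This step does not need equal batches.

*Step 2: deleting one proxy signal.* Apply part 2 of Lemma 2, and note that $\mathbb E X_{0,\hat a}\le\mathbb E\max_aX_{0,a}=\omega(d_0)$. This gives the bound $\omega(d_0)$ in (2) and (4).

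*Step 3: deleting a random batch.* Apply part 1 of Lemma 2 with $r$ uniform, followed by Lemma 1 with $m=1$. An advance policy of value $U$ yields a delayed policy of value
$$
U-\frac1n\,\mathbb E^\pi\sum_r(X_{r,\hat a}+Y_{r,\hat a})=U-\frac1n\,\mathbb E^\pi[h_{\hat a}-\mu_{\hat a}].
$$
The last expectation is at most $\mathbb E\max_a(h_a-\mu_a)=\omega(\sigma)$. It equals $U-\bar\mu$ when all means equal $\bar\mu$. Taking the supremum over $\pi$ completes (2) and proves (3). ∎

### A.4 Proof of Theorem 2

Let $\Psi(y,w)=\mathbb E(\sqrt wZ-y)_+$, which is continuous and strictly increasing in $w\ge0$. We use the following standard fact.

**Lemma 4 (Gaussian padding).** *Let $M$ be a finite sum of conditionally centered Gaussian increments whose total conditional variance $W$ is at most a constant $w$. Then*
$$
0\le\Psi(y,w)-\mathbb E(M-y)_+\le\sqrt{\mathbb E(w-W)}.
$$

*Proof.* Successive conditioning gives $\mathbb E\exp(i\xi M+\xi^2W/2)=1$ for real $\xi$. Thus $M+\sqrt{w-W}\,Z\sim\mathcal N(0,w)$ for an independent standard normal $Z$. Jensen's inequality gives the lower bound, and the Lipschitz property of $(\cdot)_+$ gives the upper bound. ∎

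**Part 1.** For $K=2$, the value under the optimal recommendation is $\mu_1+\mathbb E(M-\mu_1+\mu_2)_+$, where $M$ is the change in the posterior mean of $h_2-h_1$. The total conditional variance of $M$ is a continuous function of the final cumulative allocation. A fixed allocation attains the maximum of this function, and by Lemma 4 it is optimal in both classes.

**Part 2.** The upper bound follows from (2). For the lower bound, we use previews to move one batch of an optimal delayed policy from early in the experiment to late in it.

Take the common prior mean to be zero. Put $\eta=(\sigma^{(1)})^2/s_{\mathrm{res}}^2$, assume $\eta\le1$, and let $\varepsilon=s_{\mathrm{res}}^2\eta^2$. Implied constants may depend on $K$, the moments and $\sigma^{(2)}$, but not on $T$ or $\eta$. Since $\lambda\ne0$,
$$
d_v\asymp\sqrt b,\qquad g(N,y)^2=\frac{\varepsilon y}{(1+\eta N)(1+\eta N+\eta y)}.\tag{7}
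$$

*Step 1: late samples can be targeted better.* Let $S(u)$, $0\le u\le1$, be a continuous centered Gaussian process in $\mathbb R^K$ with independent increments and i.i.d. coordinates of variance $\lambda^2[q^{(2)}(0)-q^{(2)}(u)]$. For $u<1$, define
$$
F_u(z)=\mathbb E\max_a\{z_a+S_a(1)-S_a(u)\},\qquad \Gamma_a(u)=\partial_a^2F_u(S(u)),\qquad \psi(u)=\mathbb E\max_a\Gamma_a(u).
$$
Each $\Gamma_a$ is a continuous martingale, bounded on compact subintervals of $[0,1)$. Hence $\psi$ is continuous and nondecreasing. By symmetry, $\mathbb E\Gamma_a(u)=\psi(0)$ for every $a$.

At $z=(0,0,-R,\dots,-R)$ with $R\to\infty$, the derivative $\partial_1^2F_{1/2}(z)$ has a positive limit, whereas $\partial_3^2F_{1/2}(z)\to0$. Since $S(1/2)$ has full support,
$$
\psi(1/2)\ge\psi(0)+\tfrac12\mathbb E|\Gamma_1(1/2)-\Gamma_3(1/2)|>\psi(0).
$$
Fix $\gamma\in(0,1/2)$ such that $\zeta:=\psi(1/2)-\psi(\gamma)>0$, and let $T\ge1/\gamma$.

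*Step 2: the delayed policy.* For a delayed policy, batch $v$ moves the posterior mean of $h_a$ by $\alpha_{v,a}Z_{v,a}$, where $\alpha_{v,a}^2=d_v^2+g(N_{v,a},b\pi_{v,a})^2$. This is a finite-horizon control problem with continuous transitions and compact actions. Backward induction gives an optimal policy $\pi$ for which $\pi_v$ is a function of $Z_0,\dots,Z_{v-1}$. The same holds when $\pi_0$ must be uniform.

Realize $S(vb)=\sum_{w<v}d_wZ_w$ and put $a^\circ=\arg\max_aS_a(1)$. By (7), $\alpha_{v,a}-d_v=O(\varepsilon\sqrt b)$, so the terminal posterior mean is within $O(\varepsilon)$ of $S(1)$ in $L^2$. The law of $S(1)$ does not depend on $T$ or $\eta$ and has no ties. Therefore
$$
\mathbb P(\hat a\ne a^\circ)\to0\quad\text{as }\eta\to0,\text{ uniformly in }T.\tag{8}
$$

*Step 3: the advance policy.* Let $v_*=\lceil T/2\rceil$, and let $\ell$ be the first maximizer of $\Gamma_a(v_*b)$. Draw $r$ and $r'$ uniformly from $I=\{1,\dots,\lfloor\gamma T\rfloor\}$ and $I'=\{v_*,\dots,T-1\}$, respectively. Execute the allocations
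$$
\pi_0,\dots,\pi_{r-1},\ \pi_{r+1},\dots,\pi_{r'},\ \mathbf e_\ell,\ \pi_{r'+1},\dots,\pi_{T-1},
$$
where $\mathbf e_\ell$ assigns the whole batch to arm $\ell$.

To supply the inputs of $\pi$, split the real signal sequence into consecutive blocks:

- block $v$ is $(J_v,G_v)$ if $v<r$ or $v>r'$;
- block $r$ is $J_r$ alone;
- block $v$ is $(G_{v-1},J_v)$ if $r<v<r'$;
- block $r'$ is $(G_{r'-1},J_{r'},G_{r'})$.

Let $Z_v$ be the standardized posterior-mean increment of block $v$, and let $\alpha'_{v,a}$ be the conditional standard deviation of that increment. Give $Z_v$ to $\pi$ and return the recommendation $\hat a$ of $\pi$.

The allocations within each block depend only on earlier blocks. Hence this is an advance policy, and the vectors $Z_v$ are independent standard normal for each $(r,r')$. Since $r\ge1$, the first allocation is unchanged.

*Step 4: the gain.* Before each block, an arm's real and virtual cumulative allocations differ by at most $b$. By (7),
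$$
\alpha_{v,a}'^2-\alpha_{v,a}^2=\varepsilon b\big(\mathbf 1\{v=r',a=\ell\}-\mathbf 1\{v=r\}\pi_{v,a}\big)+O(\varepsilon\eta b)\mathbf 1\{v\in\{r,r'\}\}+O(\varepsilon\eta b^2).
$$
Also $\alpha'_{v,a}+\alpha_{v,a}=2d_v(1+O(\eta))$. The average of $\alpha'_{v,a}-\alpha_{v,a}$ over $(r,r')$ is therefore $f_{v,a}+O(\varepsilon\eta b^{3/2})$, where
$$
f_{v,a}=\frac{\varepsilon b}{2d_v}\Big(\frac{\mathbf 1\{v\in I',a=\ell\}}{|I'|}-\frac{\mathbf 1\{v\in I\}\pi_{v,a}}{|I|}\Big)=O(\varepsilon b^{3/2}).
$$
Both terms are functions of $Z_0,\dots,Z_{v-1}$. Put $M_a=\sum_vf_{v,a}Z_{v,a}$. By martingale orthogonality, $\|M_a\|_2=O(\varepsilon b)$, and the corresponding sum of the error terms has norm $O(\varepsilon\eta b)$. By Cauchy–Schwarz and (8), the gain in value over $\pi$ is
$$
\mathbb EM_{\hat a}+O(\varepsilon\eta b)=\mathbb EM_{a^\circ}+o(\varepsilon b)
$$
as $\eta\to0$, uniformly in $T$.

Gaussian integration by parts gives
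$$
\mathbb E\big[Z_{v,a}\mathbf 1\{a^\circ=a\}\mid Z_0,\dots,Z_{v-1}\big]=d_v\Gamma_a(vb).
$$
For $v\in I'$, the martingale property gives $\mathbb E\Gamma_\ell(vb)=\psi(v_*b)\ge\psi(1/2)$. For $v\in I$, we have $\mathbb E\sum_a\pi_{v,a}\Gamma_a(vb)\le\psi(\gamma)$. Hence $\mathbb EM_{a^\circ}\ge\varepsilon b\zeta/2$. For small $\eta$, the gain is at least $\varepsilon\zeta/(4T)$ for every $T\ge1/\gamma$. ∎

### A.5 Proof of Theorem 3

*Step 1: deleting $m$ batches.* Let $T\ge CK^2\log K$ and $1\le m\le T/2$. Apply Lemma 3 to an advance policy $m$ times, treating earlier reserves as side data. Obtain the $m$ reserves by allocating batches $0,\dots,m-1$ uniformly, and then apply Lemma 1.

By the triangle inequality, the recommendation of the resulting delayed policy is within Hellinger distance $C\sqrt{K\log K}\,m/T$ of the original, for every $\theta$. Taking $m=1$ proves part 1.

*Step 2: capping the regret.* Regret is unbounded, so part 2 needs a further argument. By rescaling, assume $\max_as_a=1$. From $m$ uniform batches, form
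$$
\hat h_a=\frac1m\sum_{v<m}(KG_{v,a}+\lambda_aJ_{v,a}),\qquad E=\max_a|\hat h_a-h_a|.
$$
Each error is centered Gaussian with variance at most $K/\delta$, where $\delta=m/T$. Taking $m=T$ shows that $\mathfrak R^{\mathrm A}\le\mathfrak R^{\mathrm D}\le2\,\mathbb E E\le C_K$. This proves the upper bound when $T<CK^2\log K$.

For larger $T$, let $1\le m\le T/2$ and $u=\delta^{-3/5}$. Modify the policy of Step 1 by switching to $\arg\max_a\hat h_a$ whenever $\hat h_{\hat a}<\max_a\hat h_a-u/2$. The new regret is always at most $u/2+2E$. If $E\le u/4$, a switch can only lower the regret. Writing $\Delta=\max_ah_a-h_{\hat a}$ for the regret before the modification, the new regret is therefore at most
$$
\min(\Delta,u)+4E\,\mathbf 1\{E>u/4\}.
$$
The second term has expectation at most $Cu^{-15}\,\mathbb E E^{16}\le C_K\delta$.

*Step 3: a self-bounding inequality.* Choose an advance policy with Bayes regret at most $\mathfrak R^{\mathrm A}+1/T$. Let $P$ be its joint law of $(\theta,\hat a)$, and let $Q$ be the corresponding law for the policy of Step 1. Then $H:=H(P,Q)\le C_K\delta$.

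For $0\le f\le u$, the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ for densities gives
$$
\mathbb E_Qf-\mathbb E_Pf\le2H\|f\|_{L^2(P)}+uH^2.
$$
Apply this to $f=\min(\Delta,u)=\Delta-(\Delta-u)_+$. Using Step 2, $1/T\le\delta$ and $u\delta^2\le\delta$, we obtain
$$
\mathfrak R^{\mathrm D}-\mathfrak R^{\mathrm A}+\mathbb E_P(\Delta-u)_+\le C_K\delta\big(1+\|\min(\Delta,u)\|_{L^2(P)}\big).\tag{9}
$$

We have $\mathfrak R^{\mathrm D}\ge\mathfrak R^{\mathrm A}$ and $\mathbb E_P\min(\Delta,u)^2\le u\,\mathbb E_P\Delta\le C_Ku$. Thus (9) gives
$$
\mathbb E_P(\Delta-u)_+\le C_Ku^{-5/3}u^{1/2}=C_Ku^{-7/6}
$$
at each point $u=(T/m)^{3/5}$ with $1\le m\le T/2$.

The smallest of these points is at most $2$, and consecutive points have ratio at most $2$. By monotonicity, $\mathbb E_P(\Delta-u)_+\le C_K(1+u)^{-7/6}$ for all $0\le u\le T^{3/5}$. Consequently,
$$
\mathbb E_P\min(\Delta,T^{3/5})^2\le2\int_0^{T^{3/5}}\mathbb E_P(\Delta-u)_+\,du\le C_K.
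$$
Using (9) once more, with $m=1$, gives $\mathfrak R^{\mathrm D}-\mathfrak R^{\mathrm A}\le C_K/T$.

*Step 4: the lower bound.* Draw $i$ uniformly from $\{1,2\}$. Let $h_i\sim\mathcal N(0,s_{i,\mathrm{res}}^2)$, and let all other arm means be zero. Set $\theta^{(2)}=R\,\mathbf e_i$, which together with $h$ determines $\theta^{(1)}$.

If $i$ is known, a budget $y$ on arm $i$ yields value $s_{i,\mathrm{res}}\phi(0)f(y)$, where $\phi$ is the standard normal density and $f(y)=\sqrt{y/(1+y)}$. As $R\to\infty$, the signal $J_0$ identifies $i$ with probability tending to one. An advance policy therefore attains the value for $y=1$ in the limit.

A delayed policy chooses $\pi_0$ independently of $i$. Even if it is then told $i$, it can give that arm at most $y=1-b(1-\pi_{0,i})$. By Lemma 4, its conditional value is at most the value for this $y$.

The function $f$ is concave with $f'(1)=\sqrt2/8$, and $\mathbb E(1-\pi_{0,i})\ge1/2$. The supremum of the gap over $R$ is therefore at least
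$$
\frac{\sqrt2\,\phi(0)}{16}\,b\min_as_{a,\mathrm{res}}\ \ge\ \frac{\min_as_{a,\mathrm{res}}}{30\,T}.\qquad∎
$$

### A.6 Proof of Theorem 4

We treat policies with proxies. The proxy-free case is the same argument with $\lambda=0$, $s_{\mathrm{res}}=s$ and $\sigma^{(1)}=\tau$. We may assume that every policy recommends the arm with the largest terminal posterior mean.

After the first batch, all arms have the same posterior variance $\varsigma^2$, which has a finite positive limit. The posterior means $\mu_a$ are then i.i.d. normal with variance $\tau'^2=\tau^2-\varsigma^2$. Relabel the arms so that $\mu_1\ge\mu_2\ge\cdots$. Put $y=\mu_1-\mu_2$ and $y'=\mu_2-\mu_3$, with $y'=\infty$ if $K=2$.

If all later batches use $p^*=(\frac12,\frac12,0,\dots,0)$, arms 1 and 2 each receive total budget $\kappa$. Their terminal posterior variance $w_\tau$ then satisfies
$$
w_\tau\to w:=\frac{s_{\mathrm{res}}^2}{\kappa}+\varrho^2s^2=\frac{s^2}{\kappa}\big[1-\varrho^2(1-\kappa)\big].
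$$

*Step 1: reduction to two arms.* Let $R(\mu)$ be the conditional regret of a policy after the first batch. Since $\mathbb E\max_a\mu_{T,a}\ge\mu_1$,
$$
0\le R(\mu)\le\sum_{a\ge2}\mathbb E(h_a-h_1)_+\le K\Psi(y,2\varsigma^2).\tag{10}
$$
The gap $y$ has density $\chi(y/\tau')/\tau'$, where, with $\Phi$ the standard normal distribution function,
$$
\chi(z)=K(K-1)\int\phi(u+z)\phi(u)\Phi(u)^{K-2}\,du.
$$
This function is bounded and continuous, and integration by parts gives $\chi(0)=c_K$. For $K\ge3$, the joint density of $(y,y')$ is $O(\tau^{-2})$. By (10), the event $y'\le\sqrt\tau$ contributes only $O(\tau^{-3/2})$ to the regret.

On the event $y'>\sqrt\tau$, deleting arms $3,\dots,K$ changes each of $\mathbb E\max_ah_a$ and $\mathbb E\max_a\mu_{T,a}$ by at most $K\Psi(\sqrt\tau,2\varsigma^2)$. For the second quantity this uses conditional Jensen. Hence, uniformly over policies and such $\mu$,
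$$
R(\mu)=\Psi(y,2\varsigma^2)-\mathbb E(\mu_{T,2}-\mu_{T,1})_++o(1).
$$
The total conditional variance $W$ of $\mu_{T,2}-\mu_{T,1}$ is at most $2\varsigma^2-2w_\tau$, because $q^{(1)}$ is convex and decreasing. Lemma 4 now gives
$$
R(\mu)\ge\Psi(y,2\varsigma^2)-\Psi(y,2\varsigma^2-2w_\tau)-o(1).\tag{11}
$$

*Step 2: the algorithms attain (11).* Take any sequence of states with $y$ bounded and $y'\to\infty$, and fix the values of the later innovations. All later changes of the posterior means are then bounded. We show by induction over the batches that every later allocation converges to $p^*$.

Each algorithm maximizes $\mathbb E\max_a\{\mu'_a+\alpha_a(p)Z_a\}$ over allocations $p$. Here $\mu'$ is its current posterior mean, and $\alpha_a(p)^2$ is the reduction in posterior variance if $p$ is held until the end. Uniformly in $p$, this objective equals
$$
\mu'_1+\Psi\big(\mu_1'-\mu_2',\ \alpha_1(p)^2+\alpha_2(p)^2\big)+o(1).
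$$
By the induction hypothesis, the residual posterior variances of arms 1 and 2 have a common positive limit. The limit of $\alpha_1(p)^2+\alpha_2(p)^2$ is thus symmetric, strictly concave and strictly increasing in $(p_1,p_2)$. Its unique maximizer over the simplex is $p^*$.

Along any subsequence on which $\mu'_1-\mu'_2$ converges, the objective minus $\mu_1'$ converges uniformly to a continuous function with unique maximizer $p^*$. The chosen allocations therefore converge to $p^*$, which completes the induction.

Bounded convergence now gives $\mathbb E(2\varsigma^2-2w_\tau-W)\to0$. By the upper bound in Lemma 4, equality holds in (11) up to $o(1)$, uniformly for bounded $y$ and $y'>\sqrt\tau$.

*Step 3: integration.* For every $z\ge0$,
$$
\int_0^\infty\Psi(y,z)\,dy=\tfrac12\mathbb E(\sqrt zZ)_+^2=\frac z4.
$$
Integrate (11) against the density of $y$, first over bounded intervals, and control the remaining tail by (10). The lower limit of $\tau$ times the optimal regret is at least $c_Kw/2$. By Step 2, each algorithm attains this limit. ∎
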